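# A Sharp Computational Threshold for Mean Field Inference in Ising Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Mean field inference in an Ising model amounts to solving $m=\tanh(Jm+h)$. Finding the best solution is NP-hard, so in practice one accepts any solution. We determine the complexity of this easier task.

If $\lambda_{\max}(J)\le 1$, it is a convex problem. For every $\delta>0$, we prove that solving the equations to high precision is CLS-complete when all absolute row sums of $J$ are at most $1+\delta$. When $\|J\|_2\le 1+\delta$, it is CLS-hard even to approximate all marginals of some solution to *any nontrivial constant accuracy*. Both results hold for restricted Boltzmann machines, and both hold for log-submodular (antiferromagnetic) models.

## 1 Introduction

Suppose that you have trained a Boltzmann machine, clamped some of its units, and want the marginals of the others. The posterior is an Ising model,
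$$p(s)\propto\exp\big(\tfrac12 s^\top Js+h^\top s\big),\qquad s\in\{\pm1\}^n,$$
so exact marginals are out of reach. The textbook remedy [25] is to fit a product distribution with means $m\in[-1,1]^n$ by maximizing
$$\mathrm{ELBO}(m)=\tfrac12 m^\top Jm+h^\top m+\sum\nolimits_i H\big(\tfrac{1+m_i}{2}\big),$$
where $H$ is the binary entropy. This is still NP-hard. One therefore settles for an arbitrary stationary point, that is, a *fixed point*
$$m=\tanh(Jm+h).\tag{MF}$$

A fixed point always exists, and coordinate ascent quickly reaches a point that it changes very little. Such a point need not be close to a fixed point, however. To our knowledge it has been open whether any efficient algorithm gets close to one. We show that none does unless every problem in the class CLS can be solved efficiently. The hardness begins immediately beyond the coupling strength that guarantees a concave ELBO.

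**Where the Equations Arise.** Besides variational inference, (MF) describes the equilibria of Hopfield networks with graded responses [11]. It also describes the logit equilibria [16] of two-action network coordination games, in which player $i$ earns $s_i(Js+h)_i$. Our results apply verbatim to both.

**Contributions.** For every fixed $\delta>0$:

i) We prove that solving (MF) up to a residual given in binary is CLS-complete, even if the absolute row sums of $J$ are at most $1+\delta$.

ii) We prove that for every fixed $\eta>0$, finding a point within $\ell_\infty$-distance $1-\eta$ of some fixed point is CLS-hard, even if $\|J\|_2\le1+\delta$. The zero vector achieves distance $1$, so this is optimal.

Both bounds on $J$ are sharp, since for $\delta=0$ the two problems take polynomial time.

### 1.1 Problem Statement and Related Work

**Notation.** An Ising model $(J,h)$ has rational entries, and $J$ is symmetric with zero diagonal. It is *antiferromagnetic* if $J\le0$ entrywise, which is equivalent to $\log p$ being submodular. It is *bipartite*, or a restricted Boltzmann machine, if the graph of $J$ is bipartite. Scalar functions, including $z^3$ and $|B|$, act entrywise. For matrices, $\|\cdot\|_2$ is the spectral norm and $\|\cdot\|_\infty$ is the largest absolute row sum, so $\lambda_{\max}(J)\le\|J\|_2\le\|J\|_\infty$.

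Given $(J,h)$ and $\varepsilon>0$ in binary, we consider two ways of asking for a rational $m\in[-1,1]^n$:
$$\|m-\tanh(Jm+h)\|_\infty\le\varepsilon,\tag{R}$$
$$\|m-m^*\|_\infty\le\varepsilon\ \text{ for some exact solution } m^*\text{ of (MF)}.\tag{D}$$
These are weak and strong approximation in the sense of Etessami and Yannakakis [6]. In (D), the marginals $(1+m_i^*)/2$ are recovered up to $\varepsilon/2$.

**Background & Related Work.** Daskalakis and Papadimitriou [5] introduced CLS to capture continuous local search. It equals $\mathrm{PPAD}\cap\mathrm{PLS}$ [7], and it contains intractable problems under cryptographic assumptions [12, 14]. Our reductions start from the following result of Fearnley, Goldberg, Hollender and Savani.

> **Fact** ([8]). Computing an exact KKT point for the minimization of a rational quadratic polynomial over $[0,1]^d$ is CLS-complete.

Known guarantees for mean field inference rely on extra structure. Jain, Koehler and Mossel [13] prove that approximating the optimal ELBO is NP-hard, and give algorithms for ferromagnets and under Dobrushin's condition. Koehler [15] proves fast convergence of the mean field iteration on ferromagnets with nonnegative fields. Coordinate ascent has also been analyzed for log-concave targets [1] and for small Ising models [18]. Shin [22] gives an approximation scheme for Bethe stationary points of sparse binary models.

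On the negative side, stable states of discrete Hopfield networks are PLS-complete [19], and continuous symmetric networks can have exponentially long transients [23]. The first result does not cover (MF), which also accepts fractional saddle points. The second concerns one particular dynamics.

The closest result is due to Babichenko and Rubinstein [2]: mixed Nash equilibria of identical-interest games with five-wise interactions are CLS-complete. Through a low-temperature limit, this gives hardness of mean field equations with fifth-order interactions and exponentially large weights. The pairwise zero-temperature question was raised by Cai and Daskalakis [4]. We do not pass through that limit: our models are pairwise and have bounded couplings.

Several ingredients are borrowed. Encoding gates by squared penalties follows [8], and repeated squaring is a standard device [6]. The antiferromagnetic doubling in Lemma 5 is Gremban's cover [9]. Sigmoids with staggered thresholds have been used to build nearly linear units [17] and line attractors [20, 21]. We analyze them with the contour method for the trapezoidal rule [24].

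## 2 Upper Bounds for Mean Field Fixed Points

The following statements use standard arguments, which we give in Appendix A.

**Proposition 1.** *(a) Problem (R) belongs to CLS. (b) If $\lambda_{\max}(J)\le1$, the fixed point is unique, and (R) and (D) can be solved in time polynomial in the size of $(J,h)$ and $\log(1/\varepsilon)$.*

The proof of (a) shows that updating a coordinate with residual $\varepsilon$ increases the ELBO by at least $\varepsilon^2/2$. For polynomially bounded parameters, coordinate ascent thus solves (R) in $\mathrm{poly}(n,1/\varepsilon)$ steps. Hardness of (R) for such models therefore requires a very small $\varepsilon$. Section 4 shows that hardness of (D) does not.

## 3 CLS-Completeness Just Above the Threshold

**Theorem 1.** *For every fixed $\delta>0$, problem (R) is CLS-complete on antiferromagnetic models with $\|J\|_\infty\le1+\delta$. The same holds on bipartite models.*

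Throughout, we assume without loss of generality that $\delta\le1/2$ is rational.

**Proof Sketch.** Near the threshold, the interaction can cancel the quadratic part of the entropy. What remains at small magnetizations is a sum of fourth powers plus a quadratic of our choice. Fourth powers are far too soft to imitate the box constraints of a quadratic program. The main step is to assemble them into an exponentially sharp wall without creating spurious stationary points anywhere in space. We state the steps here and prove them in Appendix B.

By an affine change of variables and a rescaling, the Fact holds for quadratics $q$ on $[-1,1]^d$ with
$$\|\nabla q(u)\|_\infty\le\max\{1,\|u\|_\infty\}\quad\text{for all }u\in\mathbb R^d.\tag{1}$$
For $\gamma>0$, call $u\in\mathbb R^d$ a *soft KKT point* if, for every $i$,

- (S1) $|u_i|\le1+\gamma$;
- (S2) $\operatorname{sgn}(u_i)\,\partial_iq(u)\le\gamma$;
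- (S3) $|\partial_iq(u)|\le\gamma$ whenever $|u_i|\le1-\gamma$.

A pattern $a\in\{-1,0,1\}^d$ is *compatible* with $u$ if $a_iu_i\ge1-3\gamma$ whenever $a_i\ne0$, and $|u_i|\le1-\gamma$ whenever $a_i=0$.

**Lemma 1.** *From $q$ one can compute in polynomial time a power of two $\gamma\le1/32$ with the following property. Given only a pattern that is compatible with some soft KKT point, one can compute an exact KKT point of $q$ in polynomial time.*

Fix this $\gamma$, and put $L=2\log_2(1/\gamma)$ and $\mu=\gamma^8$. Define the squaring gate
$$G(x,y)=(x^2-y)^2+\mu\,(2x^4+12x^2y^2+4y^4).$$
Attach to each variable $u_i=y_{i,0}$ a chain $y_{i,1},\dots,y_{i,L}$, and let
$$F(y)=2\gamma\,q(u)+\sum_{i=1}^d\Big[\sum_{k=1}^LG(y_{i,k-1},y_{i,k})+y_{i,L}^2+\mu\sum_{k=0}^Ly_{i,k}^2\Big].$$

**Lemma 2.** *If $y\in\mathbb R^{d(L+1)}$ and $\|\nabla F(y)\|_\infty\le\mu$, then $u$ is a soft KKT point.*

The small quartic term in $G$ makes $F$ a quadratic plus a sum of fourth powers of affine forms. Giving each form its own variable yields a separable cubic system.

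**Lemma 3.** *One can compute in polynomial time a symmetric matrix $A$, a vector $b$, a number $\xi\in(0,1]$ and an affine map $U$, all rational, such that $U(z)$ is a soft KKT point whenever $\|z^3-Az-b\|_\infty\le\xi$.*

A *network* is a pair $(B,h)$ in which $B$ is symmetric but may have a nonzero diagonal. The *defect* of $x\in(-1,1)^N$ is $\|\operatorname{artanh}x-Bx-h\|_\infty$. The *core network* is
$$B=I+\tfrac{\rho^2}{3}A,\qquad h=\tfrac{\rho^3}{3}b.$$

**Lemma 4.** *One can compute rational $\rho,\zeta>0$ in polynomial time such that $\|B-I\|_\infty\le\delta/4$, and $U(x/\rho)$ is a soft KKT point for every $x$ with defect at most $\zeta$ in the core network.*

It remains to remove the diagonal. Call $B$ *tame* if its diagonal is nonnegative and $B=P+E$, where $P$ is positive semidefinite and entrywise nonnegative, $\|P\|_2\le1$, and $\|\,|E|\,\|_2\le\delta$.

**Lemma 5.** *From a network on $N$ nodes with tame $B$, one can construct a bipartite Ising model and an antiferromagnetic Ising model on $2N$ spins. Each has $\|J\|_2\le1+\delta$ and $\|J\|_\infty=\|B\|_\infty$. If $(x,x')$ has defect at most $\varepsilon\ge0$ in either model, then $x$ has defect at most $7\sqrt N\varepsilon$ in the network.*

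The core network is tame, and Theorem 1 follows by combining the lemmas.

## 4 Hardness of Every Nontrivial Approximation

The fixed points constructed above are exponentially close to zero. Theorem 1 therefore leaves open whether the marginals can be found to a few decimal places. The next result rules this out.

**Theorem 2.** *For all fixed $\delta>0$ and $\eta\in(0,1)$, problem (D) with $\varepsilon=1-\eta$ is CLS-hard on antiferromagnetic models with $\|J\|_2\le1+\delta$. The same holds on bipartite models.*

### 4.1 An Exponentially Sensitive Comparator

**Proof Sketch.** By Lemma 1, it suffices to expose $2d$ comparisons of the form "is $\pm u_i$ close to $1$?". A gadget that performs one of them must be coupled to the core exponentially weakly, or it would disturb the computation. Yet it must drive a spin almost to $\pm1$ at *every* fixed point. We achieve this with an exponentially flat direction in the ELBO.

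For a large integer $R$, the *comparator* is a network with $R^9$ *hubs* and $2R^2+1$ *leaves*, indexed by $|j|\le R^2$.

- All entries of the hub–hub block, including its diagonal, equal $(1-R^{-2})R^{-9}$.
- Each hub is joined to each leaf with weight $R^{-6}$. The leaf–leaf block is zero.
- Leaf $j$ has field $-\hat\tau_j$. Every hub receives the same input field $f$.

The *output* is the value of leaf $0$. At a fixed point, all hubs see the same total field and so share a value $t/R^3$. Leaf $j$ then has value $\tanh(t-\hat\tau_j)$, and the hub equation becomes
$$V(t):=g(t)-\sum_{|j|\le R^2}\tanh(t-\hat\tau_j)=R^6f,\tag{2}$$
where
$$g(t):=Rt+R^6\Big(\operatorname{artanh}\frac t{R^3}-\frac t{R^3}\Big).$$

**Lemma 6.** *For all sufficiently large $R$, one can compute rational thresholds $\hat\tau_j$ with $\hat\tau_0=0$ in time $\mathrm{poly}(R)$ such that*
$$|V(t)|\le2e^{-R}\ \text{ for }|t|\le R,\qquad \operatorname{sgn}(t)V(t)\ge-2e^{-R}\ \text{ for }|t|<R^3.$$

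By (2), every fixed point of the comparator thus satisfies
$$R^6f>2e^{-R}\ \Rightarrow\ \text{output}>\tanh R,\qquad R^6f<-2e^{-R}\ \Rightarrow\ \text{output}<-\tanh R.\tag{3}$$
The hub–leaf block has spectral norm only $\sqrt{(2R^2+1)/R^3}$, so attaching comparators keeps the network tame. The signs of their outputs reveal a compatible pattern. Appendix C gives the full proof.

### 4.2 An Unconditional Bound for Coordinate Ascent

For the usual iterations, a single comparator gives a lower bound that needs no complexity assumption.

**Corollary 1.** *For every fixed $\delta>0$, there are ferromagnetic models ($J\ge0$) on arbitrarily many spins $n$, with fields of mixed signs and $\|J\|_2\le1+\delta$, that have the following property. Start at $m=\mathbf 1$, and in each step apply $m_i\leftarrow\tanh((Jm+h)_i)$ to any set of coordinates. Then $m$ stays at $\ell_\infty$-distance at least $1-o(1)$ from every fixed point for $2^{\Omega(n^{1/9})}$ steps.*

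## 5 Conclusions

Finding a mean field fixed point of an Ising model is easy up to spectral norm one. Immediately beyond it, high-precision solution is CLS-complete, and every nontrivial constant approximation of the marginals is CLS-hard.

Our results do not decide whether Theorem 2 holds under the stronger bound $\|J\|_\infty\le1+\delta$, or whether (D) itself lies in CLS. They also leave open the complexity of ferromagnets with mixed fields, for which Corollary 1 excludes only the usual iterations.

# Appendix

## A Proof of Proposition 1

**(a)** By [7], it suffices to prove membership in PPAD and in PLS.

For PPAD, replace $\tanh$ by the piecewise linear interpolant of rounded values in $[-1,1]$ on a fine uniform grid, with uniform error at most $\varepsilon/2$. The resulting self-map of $[-1,1]^n$ can be evaluated exactly in polynomial time and has Lipschitz constant $2^{\mathrm{poly}}$. Finding a point with residual $\varepsilon/2$ for such a map is in PPAD [6], and that point solves (R).

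For PLS, let $m_i'=\tanh((Jm+h)_i)$. Since $J_{ii}=0$, replacing $m_i$ by $m_i'$ increases the ELBO by exactly
$$\mathrm{KL}\Big(\mathrm{Ber}\big(\tfrac{1+m_i}2\big)\,\Big\|\,\mathrm{Ber}\big(\tfrac{1+m_i'}2\big)\Big)\ge\tfrac12(m_i-m_i')^2,$$
where the inequality is Pinsker's. Take a dyadic grid with polynomially many bits, so fine that rounding one coordinate changes the ELBO by at most $\varepsilon^2/8$. Let the neighbors of a grid point be its $n$ rounded updates, and let its value be the ELBO computed to within $\varepsilon^2/8$. At a local optimum, each exact update gains at most $3\varepsilon^2/8$. Hence every residual is at most $\varepsilon$.

**(b)** The gradient $Jm+h-\operatorname{artanh}m$ points inward near the boundary, so a maximizer is a fixed point. The Hessian satisfies
$$J-\operatorname{diag}\big(\tfrac1{1-m_i^2}\big)\preceq-\operatorname{diag}(m_i^2).$$
Let $m^*$ be any fixed point and $\Delta=m-m^*$. Taylor's formula gives
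$$\mathrm{ELBO}(m^*)-\mathrm{ELBO}(m)\ge\sum_i\Delta_i^2\int_0^1(1-s)(m_i^*+s\Delta_i)^2\,ds\ge\frac1{36}\sum_i\Delta_i^4.$$
Thus $m^*$ is unique, and maximizing the concave ELBO to within $\varepsilon^4/36$ solves (D). The ellipsoid method [3, 10] does this in polynomial time. We run it on a box shrunk by $2^{-\mathrm{poly}}$, where the objective is $2^{\mathrm{poly}}$-Lipschitz and the optimum changes negligibly. Finally, a solution of (D) with accuracy $\varepsilon/(1+\|J\|_\infty)$ solves (R). ∎

## B Proofs for Section 3

### B.1 Proof of Lemma 1

For a pattern $a$, consider the linear program in $(u,\nu)$ that minimizes $\nu\ge0$ subject to

- $|u_i|\le1+\nu$ for all $i$;
- $|\partial_iq(u)|\le\nu$ if $a_i=0$;
- $a_iu_i\ge1-\nu$ and $a_i\partial_iq(u)\le\nu$ if $a_i\ne0$.

It is feasible, and its size is polynomial uniformly in $a$. Hence one can compute $\nu_0=2^{-\mathrm{poly}}$ such that, for every $a$, the optimum is either $0$ or at least $\nu_0$. Choose $\gamma$ with $3\gamma<\nu_0$.

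If $a$ is compatible with a soft KKT point $u$, then $(u,3\gamma)$ is feasible, so the optimum is $0$. Solving the program then yields an exact KKT point. ∎

### B.2 Proof of Lemma 2

Fix $i$, write $y_k=y_{i,k}$, and let $r_k=y_{k-1}^2-y_k$ for $1\le k\le L$. Put $e_k=\frac12\partial F/\partial y_k$, so that $|e_k|\le\mu/2$. Differentiation gives
$$e_0=\gamma\,\partial_iq(u)+c_0u_i,\qquad e_k=-r_k+c_ky_k\quad(1\le k\le L),\tag{4}$$
where
$$c_k=2r_{k+1}+\omega_k\quad(k<L),\qquad c_L=1+\omega_L,$$
$$\omega_k=\mu\Big(1+\mathbf 1_{k>0}\,(12y_{k-1}^2+8y_k^2)+\mathbf 1_{k<L}\,(4y_k^2+12y_{k+1}^2)\Big).$$
We always have $\omega_k\ge\mu$. If the whole chain lies in $[-1,1]$, then $\omega_k\le37\mu$.

**Step I: the wall never pushes outward.** We show $c_k\ge0$ by downward induction, starting from $c_L\ge1$. If $c_k\ge0$ and $k\ge1$, then (4) and $y_k+r_k=y_{k-1}^2$ give
$$r_k=\frac{c_ky_{k-1}^2-e_k}{1+c_k}\ge-\frac\mu2,\qquad |y_k|=\frac{|y_{k-1}^2+e_k|}{1+c_k}\le y_{k-1}^2+\frac\mu2.\tag{5}$$
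Hence $c_{k-1}=2r_k+\omega_{k-1}\ge0$. In particular $c_0\ge0$, and (4) yields $\gamma\operatorname{sgn}(u_i)\partial_iq(u)\le\mu/2\le\gamma^2$. This proves (S2).

**Step II: the wall is negligible inside the box.** Suppose $|u_i|\le1-\gamma$. Since $(1-\gamma)^2+\mu/2\le1-\gamma$, (5) gives $|y_k|\le1-\gamma$ for all $k$.

Let $D_k$ be the positive part of $|y_k|-(1-\gamma)^{2^k}$. Then $D_0=0$, and $D_k\le2D_{k-1}+\mu/2$ by (5). As $2^L=\gamma^{-2}$, it follows that
$$|y_L|\le e^{-1/\gamma}+\gamma^6.$$

By (4), $c_{k-1}\le2c_k|y_k|+38\mu$. With $c_L\le2$, this gives $c_{L-1}\le4|y_L|+38\mu$. It also gives $c_{k-1}+38\mu\le2(c_k+38\mu)$. Therefore, using $\gamma\le1/32$,
$$c_0\le2^{L+1}|y_L|+38\cdot2^L\mu\le2\gamma^{-2}e^{-1/\gamma}+2\gamma^4+38\gamma^6\le\gamma^2/2.$$
Now (4) gives $\gamma|\partial_iq(u)|\le c_0+\mu/2\le\gamma^2$, which is (S3).

**Step III: the wall dominates outside the box.** Suppose $|u_i|\ge1+\gamma$. We claim that $c_0>2\gamma$.

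Indeed, assume $|y_{k-1}|\ge1+\gamma$ and $c_{k-1}\le2\gamma$. Then $r_k\le\gamma-\mu/2$, so $y_k=y_{k-1}^2-r_k\ge1+\gamma$. Moreover $c_ky_k=r_k+e_k\le\gamma$, so $c_k\le\gamma$. If $c_0\le2\gamma$, induction would thus give $c_L\le\gamma$, contradicting $c_L\ge1$.

If (S1) fails, apply the claim to an index with $|u_i|=\|u\|_\infty$. By (1) and (4),
$$|e_0|\ge2\gamma|u_i|-\gamma|u_i|\ge\gamma>\mu/2,$$
a contradiction. ∎

### B.3 Proof of Lemma 3

Let $s=1/(12\mu)$. Expanding shows that $G(x,y)$ differs from
$$x^4+\mu\big[(x+y-s)^4+(x-y+s)^4+(y+s)^4+(y+s)^4\big]$$
by a polynomial of degree at most two. Since $\mu=(\gamma^2)^4$, we can write
$$F(y)=\sum\nolimits_j(\Lambda y+\beta)_j^4+Q(y)$$
with rational $\Lambda,\beta$ and a rational quadratic $Q$. The five forms of a gate determine both of its arguments, so $\Lambda$ has full column rank.

Let $\Lambda^+=(\Lambda^\top\Lambda)^{-1}\Lambda^\top$, $\Pi=I-\Lambda\Lambda^+$ and $y(z)=\Lambda^+(z-\beta)$. For $\kappa\ge1$ define
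$$F_\kappa(z)=\sum\nolimits_jz_j^4+Q(y(z))+\tfrac\kappa2\|\Pi(z-\beta)\|_2^2.$$
Its gradient has the form $4(z^3-Az-b)$ with $A$ symmetric. This defines $A$ and $b$. Let $U(z)$ be the $u$-part of $y(z)$.

Suppose that $e=\nabla F_\kappa(z)$ satisfies $\|e\|_\infty\le4\xi\le4$, and write $y=y(z)$. Then
$$e=4z^3+(\Lambda^+)^\top\nabla Q(y)+\kappa\,\Pi(z-\beta).\tag{6}$$
Below, $C_1,C_2,\dots$ are bounds of size $2^{\mathrm{poly}}$, efficiently computable from $(\Lambda,\beta,Q)$ and independent of $\kappa$ and $\xi$.

Take the inner product of (6) with $z-\beta$ and drop the nonnegative term containing $\kappa$:
$$4\sum\nolimits_jz_j^4\le4\beta^\top z^3-y^\top\nabla Q(y)+e^\top(z-\beta)\le C_1(1+\|z\|_\infty)^3.$$
Hence $\|z\|_\infty\le C_2$. Returning to (6), we get
$$\|z-(\Lambda y+\beta)\|_\infty=\|\Pi(z-\beta)\|_\infty\le C_3/\kappa.$$
Multiplying (6) by $\Lambda^\top$ gives $\Lambda^\top e=4\Lambda^\top z^3+\nabla Q(y)$, whereas $\nabla F(y)=4\Lambda^\top(\Lambda y+\beta)^3+\nabla Q(y)$. Therefore
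$$\|\nabla F(y)\|_\infty\le C_4(\xi+1/\kappa),$$
where we may take $C_4\ge1$. Choose $\xi=1/\kappa=\mu/(2C_4)$ and apply Lemma 2. ∎

### B.4 Proof of Lemma 4

Let $Z=1+\|A\|_\infty+\|b\|_\infty$. Choose $\rho=2^{-\mathrm{poly}}$ with
$$\rho Z\le1/2,\qquad\rho^2Z^5\le\xi/2,\qquad\rho^2Z\le\delta/4,$$
and set $\zeta=\rho^3\xi/6$. Then $\|B-I\|_\infty\le\delta/4$. If $x$ has defect at most $\zeta$ and $z=x/\rho$, then
$$\big\|3\rho^{-3}(\operatorname{artanh}x-x)-Az-b\big\|_\infty\le\xi/2.$$

On all of $(-1,1)$ we have $3|\operatorname{artanh}t-t|\ge|t|^3$. Thus $\|z\|_\infty^3\le\|A\|_\infty\|z\|_\infty+\|b\|_\infty+1$, which implies $\|z\|_\infty\le Z$ and $\|x\|_\infty\le1/2$.

For $|t|\le1/2$ we have $|3(\operatorname{artanh}t-t)-t^3|\le|t|^5$. Hence $\|z^3-Az-b\|_\infty\le\xi/2+\rho^2Z^5\le\xi$, and Lemma 3 applies. ∎

### B.5 Proof of Lemma 5

Both $B$ and $|B|$ differ from $P$ entrywise by at most $|E|$. So their eigenvalues lie in $[-\delta,1+\delta]$.

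Write $B=B_+-B_-$ with entrywise positive and negative parts. The two models are
$$J=\begin{pmatrix}0&B\\B&0\end{pmatrix}\text{ with field }(h,h),\qquad J=-\begin{pmatrix}B_-&B_+\\B_+&B_-\end{pmatrix}\text{ with field }(h,-h).$$
Both have zero diagonal and $\|J\|_\infty=\|B\|_\infty$. On vectors $(v,v)$ and $(v,-v)$, the first acts as $B$ and $-B$, and the second as $-|B|$ and $B$. Hence $\|J\|_2\le1+\delta$.

In the first model, put $w=x-x'$ and subtract the two blocks of equations. In the second, put $w=x+x'$ and add them. In both cases
$$\operatorname{artanh}x-\operatorname{artanh}(x-w)=-\tilde Bw+e,\qquad\|e\|_\infty\le2\varepsilon,$$
with $\tilde B=B$ or $\tilde B=|B|$, respectively. Since $\operatorname{artanh}'\ge1$, taking the inner product with $w$ gives
$$\|w\|_2^2\le\delta\|w\|_2^2+2\sqrt N\varepsilon\|w\|_2.$$
Thus $\|w\|_2\le4\sqrt N\varepsilon$.

By the first block of equations, $\operatorname{artanh}x-Bx-h$ is within $\varepsilon$ of $-Bw$ in the first model and of $-B_+w$ in the second. Both matrices have spectral norm at most $3/2$, so the defect is at most $7\sqrt N\varepsilon$. ∎

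### B.6 Proof of Theorem 1

Membership is Proposition 1(a). For hardness, note that the core network is tame with $P=I$. Let $(J,h')$ be either model from Lemma 5, so that $\|J\|_\infty\le1+\delta$.

Let $m$ solve (R), and put $\tilde m=\tanh(Jm+h')$. Then $\|m-\tilde m\|_\infty\le\varepsilon$, and $\tilde m$ has defect $\|J(m-\tilde m)\|_\infty\le2\varepsilon$. Let $x$ and $\tilde x$ be the first halves of $m$ and $\tilde m$.

Choose $\varepsilon=2^{-\mathrm{poly}}$ so small that $14\sqrt N\varepsilon\le\zeta$, and that $\hat u=U(x/\rho)$ is necessarily within $\gamma$ of $u=U(\tilde x/\rho)$ in every coordinate. By Lemmas 5 and 4, $u$ is a soft KKT point.

Compute $\hat u$. Set $a_i=\operatorname{sgn}\hat u_i$ if $|\hat u_i|\ge1-2\gamma$, and $a_i=0$ otherwise. This pattern is compatible with $u$, so Lemma 1 returns a KKT point of $q$. ∎

## C Proofs for Section 4

### C.1 Proof of Lemma 6

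**Step I: the thresholds.** On the complex disc $|z|\le10R$, the function $g$ is analytic and odd. For large $R$,
$$|g'(z)-R|=\left|\frac{z^2/R^3}{1-z^2/R^6}\right|\le\frac12,$$
and hence $|g|=O(R^2)$ there. For $|z|\le9R$ define
$$\Phi(z)=\frac1{2\pi}\int_{-\pi/2}^{\pi/2}g(z+\mathrm is)\,ds.$$
Then $\Phi$ is odd and real on the real axis, and
$$\Phi'(z)=\frac{g(z+\mathrm i\pi/2)-g(z-\mathrm i\pi/2)}{2\pi\mathrm i},\qquad\Big|\Phi'(z)-\frac R2\Big|\le\frac14.\tag{7}$$

For integers $|j|\le3R^2$, let $\tau_j$ be the real solution of $\Phi(\tau_j)=j$. Note that $\tau_{-j}=-\tau_j$. Define
$$k_t(z)=\frac{\tanh(t-z)+\tanh(t+z)}2=\frac{\sinh2t}{\cosh2t+\cosh2z},$$
$$M_K(t)=\sum_{|j|\le K}\tanh(t-\tau_j)=\sum_{|j|\le K}k_t(\tau_j).$$
We claim that
$$|M_K(t)-g(t)|\le e^{-R}\qquad\text{for }K\in\{R^2,3R^2\}\text{ and real }|t|\le K/R.\tag{8}$$
This is trivial for $t=0$, so let $t\ne0$. Let $S$ be the real solution of $\Phi(S)=K+\frac12$. By (7), $2K/R-3\le S\le7R$, and hence $S-|t|\ge R-3$.

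**Step II: from the sum to an integral.** By (7),
$$|\operatorname{Im}\Phi(z)|\ge(R/2-1/4)\,|\operatorname{Im}z|,$$
and the two imaginary parts have the same sign. So in the rectangle $|\operatorname{Re}z|\le S$, $|\operatorname{Im}z|\le\pi/4$, the zeros of $\sin\pi\Phi$ are exactly the $\tau_j$ with $|j|\le K$, and they are simple. On this rectangle $k_t$ is analytic and $|k_t|\le1$. The residue theorem gives
$$M_K(t)=\frac1{2\mathrm i}\oint k_t(z)\,\Phi'(z)\cot(\pi\Phi(z))\,dz.$$

On the vertical sides, (7) shows that $\operatorname{Re}\Phi$ is within $\pi/16<1/4$ of a half-integer, so $|\cot\pi\Phi|\le1$. There we also have
$$|k_t(z)|\le\frac{\sinh2|t|}{\sinh2S-\cosh2t}=O(e^{-2R}).\tag{9}$$

On the horizontal sides, $2\pi|\operatorname{Im}\Phi|\ge2R$ for large $R$. Hence $\cot\pi\Phi=-\mathrm i+O(e^{-2R})$ on the top and $\cot\pi\Phi=\mathrm i+O(e^{-2R})$ on the bottom. Up to $O(R^2e^{-2R})$, each horizontal side thus contributes half of the left-to-right integral of $k_t\Phi'$ along it. Shifting both integrals to the real axis and using (9) again gives
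$$M_K(t)=\int_{-S}^Sk_t(x)\Phi'(x)\,dx+O(R^2e^{-2R}).\tag{10}$$

**Step III: evaluating the integral.** Let
$$\tilde k_t(z)=\frac{\sinh2t}{\cosh2t-\cosh2z},$$
so that $\tilde k_t(x\pm\mathrm i\pi/2)=k_t(x)$. In the rectangle $|\operatorname{Re}z|\le S$, $|\operatorname{Im}z|\le\pi/2$, its only poles are $t$ and $-t$, with residues $-\frac12$ and $\frac12$. Since $g$ is odd,
$$\frac1{2\pi\mathrm i}\oint\tilde k_t(z)g(z)\,dz=-g(t).$$
By (7), the horizontal sides contribute $-\int_{-S}^Sk_t\Phi'\,dx$. The bound (9) also holds for $\tilde k_t$, so the vertical sides contribute $O(R^2e^{-2R})$. Together with (10), this proves (8) for large $R$.

**Step IV: the sign condition and rounding.** For $t\ge0$, the kernel $k_t$ is nonnegative on the real axis. So for $0\le t\le3R$, (8) gives
$$M_{R^2}(t)\le M_{3R^2}(t)\le g(t)+e^{-R}.$$
For $3R\le t<R^3$, we have $M_{R^2}(t)\le2R^2+1\le Rt\le g(t)$. By oddness and (8), the function $g-M_{R^2}$ therefore satisfies both claims of the lemma with $e^{-R}$ in place of $2e^{-R}$.

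The Taylor series of $g$ converges geometrically on the disc, so $\Phi$ can be evaluated to $O(R)$ bits in time $\mathrm{poly}(R)$. Bisection then yields rational $\hat\tau_j$ within $e^{-R}/(2R^2+1)$ of $\tau_j$, with $\hat\tau_0=0$. Using them changes the sum by at most $e^{-R}$. ∎

### C.2 Proof of Theorem 2

**Construction.** Start with the core network, whose state we denote by $x$. For every $i\in[d]$ and $\sigma\in\{\pm1\}$, add a comparator for the affine function
$$\ell_{i,\sigma}(x)=\sigma\,U_i(x/\rho)-(1-2\gamma).$$
If $\ell_{i,\sigma}(x)=\alpha^\top x+\alpha_0$, link each hub of this comparator to core node $j$ with symmetric weight $2^{-R}\alpha_j$, and give each hub the field $2^{-R}\alpha_0$. The input of the comparator is then $f=2^{-R}\ell_{i,\sigma}(x)$.

Choose $R$ large enough for Lemma 6 and such that

1. the matrix of all links has absolute row sums at most $\min\{\zeta,\delta/4\}$;
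2. $R^6\,2^{-R}\gamma>2e^{-R}$;
3. $\sqrt{(2R^2+1)/R^3}\le\delta/4$ and $\tanh R>1-\eta$.

The row sums in the first condition are at most $2^{-R}R^9$ times a factor $2^{\mathrm{poly}}$ that does not depend on $R$. Both $\zeta$ and $\gamma$ are at least $2^{-\mathrm{poly}}$. So an $R$ polynomial in the size of $q$ suffices.

**Tameness.** Let $P$ be block diagonal, consisting of the identity on the core, the hub–hub blocks, and zero on the leaves. It is positive semidefinite and entrywise nonnegative, with $\|P\|_2=1$. The remainder is the sum of $\rho^2A/3$, the hub–leaf blocks and the links. The entrywise absolute value of each of these three matrices has spectral norm at most $\delta/4$. The diagonal of the network is nonnegative, so it is tame. We output either model from Lemma 5, which has $\|J\|_2\le1+\delta$.

**Decoding.** Let $m$ be within $1-\eta$ of an exact fixed point $m^*$. By Lemma 5 with $\varepsilon=0$, the first half of $m^*$ is an exact fixed point of the network. By the first condition on $R$, its core part $x$ has defect at most $\zeta$ in the core network. So $u=U(x/\rho)$ is a soft KKT point.

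Let $o_{i,\sigma}$ be the entry in the first half of $m$ at the output of comparator $(i,\sigma)$. By (3) and the other two conditions,
$$\sigma u_i\ge1-\gamma\ \Rightarrow\ o_{i,\sigma}>0,\qquad\sigma u_i\le1-3\gamma\ \Rightarrow\ o_{i,\sigma}<0.$$
In particular, for each $i$ at most one $\sigma$ has $o_{i,\sigma}>0$. Set $a_i$ to this $\sigma$ if it exists, and to $0$ otherwise. The two implications show that $a$ is compatible with $u$. Lemma 1 now returns an exact KKT point of $q$. ∎

### C.3 Proof of Corollary 1

Take one comparator with constant input $f=-2^{-R}$. For large $R$ it is tame, and its bipartite model from Lemma 5 is ferromagnetic, with $n=\Theta(R^9)$. By (3), every fixed point has output below $-\tanh R$.

Let $T$ be the mean field map of this model. Let $m(t)$ be the state with hubs $t/R^3$ and leaves $\tanh(t-\hat\tau_j)$ in both halves. Both $T$ and $m(\cdot)$ are monotone.

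For $|t|\le R$, applying $T$ to $m(t)$ leaves the leaves unchanged. By Lemma 6, it sends each hub to
$$\tanh\big(\operatorname{artanh}(t/R^3)-R^{-6}V(t)+f\big)\ge t/R^3-2^{1-R}.$$
So $T(m(t))\ge m(t-\Delta)$ with $\Delta=R^3\,2^{1-R}$. Consequently, if the current state is at least $m(t)$, then after updating any set of coordinates it is at least $m(t-\Delta)$.

Since $\mathbf 1\ge m(R)$, the output stays nonnegative for $\lfloor R/\Delta\rfloor=2^{\Omega(R)}$ steps. Throughout these steps, the distance to every fixed point exceeds $\tanh R=1-o(1)$. ∎
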